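# Not Even in the Limit: The FDR of Benjamini–Hochberg on Weighted Conformal p-Values under a Fixed Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Benjamini–Hochberg (BH) procedure can exceed its level $q$ on weighted conformal p-values. With $n$ calibration points, $m$ test units and weight ratio $B$, Lim (2026) proved that the excess vanishes when $Bm/n\to0$. We ask how far this guarantee extends when the shift is fixed and both samples grow.

We show that the false discovery rate (FDR) can tend to one. This happens for every nonzero Gaussian mean shift in dimension at least two, at every level, when $m=n$, all units are null, the p-values are the usual randomised ones, and outliers are scored by their distance from the calibration mean. It also happens for an explicit shift with likelihood ratio at most $2$ whenever $m/n\to\infty$, with or without randomisation.

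In the other direction, for every fixed shift, asymptotic control holds if $m/n$ times the largest calibration weight tends to zero in probability. In our examples the FDR tends to one as soon as that quantity tends to infinity.

Finally, suppose that all units are null, that the weights have a density and a bounded ratio, and that they are independent of a continuous score. If $m/n$ tends to a small positive constant, the limiting FDR of the randomised procedure exceeds $q$ whenever the test weights have coefficient of variation above $1/\sqrt2$.

## 1 Introduction

A conformal p-value ranks a test score among calibration scores. When the test covariates follow $Q$ and the calibration covariates follow $P$, weighting the ranks by $w=dQ/dP$ keeps each p-value valid (Tibshirani et al., 2019; Jin and Candès, 2026). To select candidates or flag outliers, one can then run BH (Benjamini and Hochberg, 1995) on the $m$ weighted p-values.

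Two results suggest that this is safe with enough data. Jin and Candès (2026, Theorem 2.5) prove asymptotic control for bounded $w$, at fixed $m$ or under a technical condition when $m\to\infty$. Lim (2026) shows that finite-sample control fails, but bounds the relative excess by $O(\sqrt{Bm/(nq)})$ when $Bm/(nq)$ is small, where $B=\sup w/\inf w$. In Lim's fixed-distribution examples the excess decays like $n^{-1/2}$.

Screening problems, however, often have $m$ comparable to $n$, and a Gaussian mean shift already has $B=\infty$. Is the restriction on $Bm/n$ needed when the distribution is fixed? We show that it can be relaxed, but that without it BH can fail completely.

**Contributions.** Throughout, $q\in(0,1)$ is fixed, $m=m_n$, $n\to\infty$, and $\hat B_n$ is the largest calibration weight. Our lower bounds use the exact weights, a distribution that does not depend on $n$, and only null test units. P-values are randomised unless we say otherwise.

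1. *The FDR can tend to one.* For $P=N(0,I_d)$ and $Q=N(\mu,I_d)$, with $d\ge2$, $\mu\ne0$ and score $-\|x\|$, it does so at $m=n$ (Theorem 3). For $P$ uniform on the unit square, $w=2x_1^2/(x_1^2+x_2^2)$ and score $x_1$, it does so whenever $m/n\to\infty$ (Theorem 4). Hence the technical condition of Jin and Candès cannot be removed.

2. *The weight ratio can be replaced by $\hat B_n$, and the resulting growth condition is sharp.* For every fixed shift, $\limsup\mathrm{FDR}\le q$ if $m\hat B_n/n\to0$ in probability (Theorem 6). In both examples, $\mathrm{FDR}\to1$ if $m\hat B_n/n\to\infty$ in probability. Under a finite $\chi^2$-divergence, $m=O(\sqrt n)$ is always safe and the exponent $1/2$ cannot be raised (Corollary 7).

3. *With a bounded weight ratio, the excess need not vanish.* Let the weights have a density and be independent of a continuous score, and let $m/n\to\gamma>0$. The limiting FDR is then
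$$q+\tfrac{1-q}{12}\{2\operatorname{Var}_Q w-(\mathbb E_Qw)^2\}\gamma^2+O(\gamma^3)\qquad(\gamma\downarrow0).$$
The coefficient can be positive exactly when $B>2+\sqrt3$ (Theorem 8 and Example 9).

**How quickly does control fail?** Our results are limits without rates. At conventional levels we expect the convergence to one to be very slow. The results delimit the guarantees that can hold, and they do not contradict the small excesses seen in experiments.

**Mechanisms and techniques.** Both mechanisms concern the few most extreme calibration scores. In the first, the weights attached to these scores spread over more and more orders of magnitude. Each order of magnitude gives the calibration sample another chance to underestimate the test mass by a factor larger than $1/q$. A zero–one law shows that one of these chances is eventually taken.

In the second, the cumulative calibration weights form a renewal process. If that process were stationary, a ballot theorem would give an FDR of exactly $q$. But it starts at a renewal, and the inspection paradox creates a boundary effect that we compute.

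**Outline.** Section 2 gives the setting and two reductions, and Section 3 the counterexamples. Section 4 locates the threshold, and Section 5 treats bounded weight ratios. Sections 6 and 7 cover practical consequences and open problems. The appendices contain the proofs.

### 1.1 Related work

**Multiple testing under dependence.** BH controls the FDR under positive regression dependence (Benjamini and Yekutieli, 2001), which covers unweighted conformal p-values (Bates et al., 2023). Li and Zhang (2027) find the largest FDR over all conditionally independent p-values with a common conditional null law and uniform null marginals. That class contains the weighted conformal p-values, but its extremal laws are not claimed to be conformal. They also give a weighted conformal counterexample with $n=1$ and $m=2$.

**Weighted conformal p-values.** The closest work is Lim (2026). We use its calibration-conditional reduction, and its observation that a few heavy calibration points can drive the FDR above $q$. Its global-null lower bound, linear in $m$, uses distributions that change with $n$. Its fixed-distribution lower bound holds at fixed $m$ and uses non-null units with a tuned common threshold.

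**Asymptotics.** Gazin (2024) proves central limit theorems for false coverage and false discovery proportions, including weighted versions. Pournaderi (2026) studies limit laws for coverage under covariate shift. Our results concern BH thresholds that tend to zero.

## 2 Setting and two reductions

**Data and p-values.** The calibration data $D=(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$, and $dQ/dP=w(X)>0$, so $\mathbb E_Pw=1$. Write
$$w_i=w(X_i),\qquad V_i=V(X_i,Y_i),\qquad W=\sum_{i\le n}w_i,\qquad \hat B_n=\max_{i\le n}w_i,$$
where $V$ is a fixed score. A test unit with score $v$ and weight $w$ receives the p-value
$$p=\frac{\sum_{i\le n}w_i\mathbf 1\{V_i<v\}+U\big(w+\sum_{i\le n}w_i\mathbf 1\{V_i=v\}\big)}{W+w},\tag{1}$$
with its own independent $U\sim\mathrm{Unif}(0,1)$. Taking $U=1$ gives the *non-randomised* p-value. Test units are independent of each other and of $D$. Let $p^*$ denote the randomised p-value at the true score of a draw from $Q$, and put $F_D(t)=\mathbb P(p^*\le t\mid D)$.

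In outlier detection the null units are drawn from $Q$ and have $p=p^*$. In selection all units are drawn from $Q$, a unit is null if $Y\le c$, and $v=V(X,c)$ with $V$ non-decreasing in $y$. Null units then have $p\ge p^*$.

With $t_k=qk/m$, BH rejects the $k$ smallest p-values, where $k$ is the largest index such that at least $k$ p-values are at most $t_k$.

By the *global null* we mean that all test units are null draws from $Q$, scored by a function $V(x)$ of the covariate. This is outlier detection without outliers. It is also selection with $Y\equiv c\equiv0$ and score $y+V(x)$. The FDR is then the probability of making any rejection.

The first reduction gives upper bounds. It is the conditional form of Proposition 3 of Lim (2026).

**Lemma 1 (Calibration-conditional reduction).** For randomised or non-randomised p-values,
$$\mathrm{FDR}\le\mathbb E\min\Big\{1,\ q\max_{k\le m}F_D(t_k)/t_k\Big\}.$$

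The second turns complete failure into a calculation of truncated means.

**Proposition 2 (Failure criterion).** Let $\Pi$ be a measure on $(0,\infty)$ with infinite total mass. Suppose that $h(u)=\int\min(x,u)\,\Pi(dx)$ is finite and that $h(2u)/h(u)\to2^{1-\alpha}$ as $u\downarrow0$, for some $\alpha\in[0,1)$.

In a fixed global-null model, suppose there are scales $a_n>0$ and cutoffs $v_n(\tau)$, non-decreasing in $\tau$, such that
$$\frac n{a_n}\,\mathbb E_P\big[\min(w,a_nu);\ V\le v_n(\tau)\big]\to\tau h(u)\qquad\text{for all }\tau,u>0.\tag{2}$$
If $ma_n/n\to\infty$, then the number of rejections tends to infinity in probability, and so $\mathrm{FDR}\to1$. If $\alpha>0$, the same holds for non-randomised p-values.

*Intuition.* Under (2), the calibration weight below $v_n(\tau)$ behaves like an increasing pure-jump process in $\tau$. Near $\tau=0$, such a process falls far below its typical size infinitely often. BH needs only one such shortfall to reject.

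## 3 Two counterexamples

**Theorem 3 (Gaussian mean shift).** Let $d\ge2$, $P=N(0,I_d)$ and $Q=N(\mu,I_d)$, with $s=\|\mu\|>0$. Consider the global null with score $V(x)=-\|x-\beta\mu\|$, where $0\le\beta<1$. Put
$$B_n=\exp\big(s\sqrt{2\log n}-s^2/2\big).$$
If $mB_n/n\to\infty$, and in particular if $m=n$, then $\mathrm{FDR}\to1$ for every $q\in(0,1)$. If $\beta>0$, this also holds for non-randomised p-values.

The case $\beta=0$ measures distance from the calibration mean, and $\beta=1/2$ measures it from the midpoint of the two means. A linear change of coordinates gives the same result for any common nonsingular covariance, with the Mahalanobis distance.

*Intuition.* For $\beta=0$, the most extreme calibration points lie near a sphere of radius $\sqrt{2\log n}$, in random directions. However small $s$ is, their log-weights range over an interval whose length tends to infinity.

Large weights are not essential.

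**Theorem 4 (Bounded and polynomial-tailed weights).** Let $0\le\theta<1$, let $P$ be uniform on $(0,1)^2$, and consider the global null with
$$V(x)=x_1,\qquad w(x)=\frac{c\,x_1^{2-2\theta}}{x_1^2+x_2^2},$$
where $c$ makes $\mathbb E_Pw=1$. If $m/n^{1-\theta}\to\infty$, then $\mathrm{FDR}\to1$ for every $q\in(0,1)$, with or without randomisation.

At $\theta=0$, symmetry gives $c=2$, so $w\le2$. This model meets every hypothesis of Theorem 2.5(ii) of Jin and Candès (2026) except their technical condition.

**Remark 5 (Arbitrarily small shifts).** The proof uses the formula for $w$ only near $x_1=0$ and works for any $c>0$. So we may take $w$ proportional to $x_1^2/(x_1^2+x_2^2)$ for $x_1\le\varepsilon$ and to $1$ elsewhere. Then $dQ/dP\le1/(1-\varepsilon)$, and still $\mathrm{FDR}\to1$ whenever $m/n\to\infty$.

## 4 The threshold: $m\hat B_n/n$

**Theorem 6 (Upper bound, every fixed shift).** Fix the law of $w$ under $P$. If $m\hat B_n/n\to0$ in probability, then $\limsup\mathrm{FDR}\le q$. This holds in selection and in outlier detection, with or without randomisation. Ties and non-null units are allowed, and everything except the law of $w$ may change with $n$.

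*Intuition.* Weights that appear in the calibration sample are too small to distort even the first BH threshold. Weights too rare to appear there contribute little, because a test unit's own weight enters its p-value.

**Corollary 7 (Sharpness).**

(i) In the models of Theorems 3 and 4, with randomised p-values,
$$\limsup\mathrm{FDR}\le q\ \text{ if }\ \frac{m\hat B_n}{n}\xrightarrow{\ \mathbb P\ }0,\qquad\quad \mathrm{FDR}\to1\ \text{ if }\ \frac{m\hat B_n}{n}\xrightarrow{\ \mathbb P\ }\infty.$$
The first case holds when $m=o(n/B_n)$ and when $m=o(n^{1-\theta})$, respectively.

(ii) Let $r>1$. For every fixed shift with $\mathbb E_Pw^r<\infty$, $m=O(n^{1-1/r})$ implies $\limsup\mathrm{FDR}\le q$. For every $\varepsilon>0$ there is a fixed model with $\mathbb E_Pw^r<\infty$ in which $\mathrm{FDR}\to1$ at $m=\lceil n^{1-1/r+\varepsilon}\rceil$.

## 5 Bounded weight ratio: an excess that does not vanish

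The examples so far have $B=\infty$. We now return to the class studied by Lim (2026), where $m=o(n)$ gives asymptotic control.

We take the weights to be independent of the score. The score then has the same law under $P$ and $Q$, so BH on *unweighted* conformal p-values controls the FDR (Bates et al., 2023). Any excess is caused by the weighting.

**Theorem 8 (Proportional sample sizes).** Consider the global null with randomised p-values. Suppose that, under $P$, the weight has a density, takes values in $[a,b]\subset(0,\infty)$, and is independent of the score, which has a continuous law. If $m/n\to\gamma\in(0,\infty)$, then the FDR converges to a limit $\Phi(\gamma)$. At fixed $q$, as $\gamma\downarrow0$,
$$\Phi(\gamma)=q+\frac{1-q}{12}\big\{2\operatorname{Var}_Qw-(\mathbb E_Qw)^2\big\}\gamma^2+O(\gamma^3).$$
Hence, for all small $\gamma>0$, the limit is above $q$ if the coefficient of variation of $w$ under $Q$ exceeds $1/\sqrt2$. It is below $q$ if that coefficient is less than $1/\sqrt2$.

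*Intuition.* The calibration weights cut the p-value axis into blocks. A typical location lies in a size-biased block, but the origin lies at the start of an ordinary one. With variable enough weights, p-values therefore cluster less near the origin than elsewhere. Less clustering in the first BH band makes it more likely that the band is occupied.

**Example 9.** Among weight laws with $b/a\le B$, some have a positive coefficient in Theorem 8 if and only if $B>2+\sqrt3$. For a concrete case with $B=10$, let $X_1$ have density proportional to $x^{-3}$ on $[1,10]$ under $P$ and to $x^{-2}$ under $Q$. Let the score be an independent, unshifted, continuous covariate. Then
$$\frac{\mathbb E_Qw^2}{(\mathbb E_Qw)^2}=\frac{81}{10\log^210}>\frac32,$$
so the limiting FDR exceeds $q$ for all small $\gamma>0$.

## 6 What a practitioner can check

The statistic $m\max_iw_i/\sum_iw_i$ is observable and does not depend on how the weights are normalised. By Theorem 6, BH is asymptotically valid for a fixed shift when this statistic tends to zero. This is not a finite-sample guarantee.

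The effective sample size $n_{\rm eff}=(\sum_iw_i)^2/\sum_iw_i^2$ is no substitute. Corollary 7(ii) with $r=2$ gives models in which $m/n_{\rm eff}\to0$ and $\mathrm{FDR}\to1$. Lowering the level by a constant factor does not help either, since Theorems 3 and 4 hold at every level. Weighted conformalized selection (Jin and Candès, 2026, Theorem 3.1) keeps its exact guarantee in all our examples.

## 7 Discussion and open problems

For fixed shifts, Lim's condition $Bm/n\to0$ extends to $m\hat B_n/n\to0$. When that quantity diverges, the limiting FDR can be one. Two questions remain.

**Rates.** How fast does the FDR approach one in Theorem 3? The zero–one law in our proof gives no estimate.

**Necessity for each shift.** We prove sharpness through particular shifts. We do not prove that, for every non-constant weight law, some score and thresholds break asymptotic control whenever the condition of Theorem 6 fails.

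## Appendix A. Proofs for the counterexamples

### A.1 Proof of Proposition 2

Let $\sigma$ be the driftless subordinator with Lévy measure $\Pi$. Thus $\sigma(\tau)$ is the sum of the marks, up to time $\tau$, of a Poisson process with intensity $d\tau\,\Pi(dx)$.

We use Blumenthal's zero–one law (see Bertoin, 1996): an event determined by $\sigma$ on $[0,\epsilon]$ for every $\epsilon>0$ has probability $0$ or $1$. Step 2 is an elementary relative of the lower-function theorems of Fristedt and Pruitt (1971).

*Step 1 (limit of the calibration weight).* Put $\sigma_n(\tau)=a_n^{-1}\sum_{i\le n}w_i\mathbf 1\{V_i\le v_n(\tau)\}$. For $s>0$,
$$1-e^{-sx}=s^2\int_0^\infty\min(x,u)e^{-su}\,du,\qquad \min(x,u)\le(1+u)\min(x,1).$$
So (2) and dominated convergence give
$$n\,\mathbb E_P\big[1-e^{-sw/a_n};\,V\le v_n(\tau)\big]\to\tau\varphi(s),\qquad\varphi(s)=\int(1-e^{-sx})\,\Pi(dx).$$
Take $0=\tau_0<\dots<\tau_K$, with $v_n(0)=-\infty$. The joint Laplace transform of the increments of $\sigma_n$ is
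$$\Big(1-\sum_k\mathbb E_P\big[1-e^{-s_kw/a_n};\,v_n(\tau_{k-1})<V\le v_n(\tau_k)\big]\Big)^n.$$
It tends to $\exp\{-\sum_k(\tau_k-\tau_{k-1})\varphi(s_k)\}$. Hence the finite-dimensional laws of $\sigma_n$ converge to those of $\sigma$.

*Step 2 (a shortfall at some scale).* Fix $\lambda>0$ and put $\tau_u=\lambda u/h(u)$. Since $\Pi$ has infinite mass, $h(u)/u\to\infty$ and $\tau_u\to0$ as $u\downarrow0$.

Choose $\epsilon=2^{-i}$ with $\lambda\epsilon^{1-\alpha}<1/2$. Because $h(\epsilon u)/h(u)\to\epsilon^{1-\alpha}$, we have $\tau_uh(\epsilon u)\le u/2$ for all small $u$. For such $u$, consider the jumps up to time $\tau_u$.

- The number larger than $\epsilon u$ is Poisson, with mean at most $\tau_uh(\epsilon u)/(\epsilon u)\le1/(2\epsilon)$.
- The sum of the others is independent of that number and has mean at most $\tau_uh(\epsilon u)\le u/2$.

By Markov's inequality, $\mathbb P(\sigma(\tau_u)<u)\ge\frac12e^{-1/(2\epsilon)}$. By the reverse Fatou lemma, with positive probability $\sigma(\tau_u)<u$ for infinitely many $u\in\{2^{-j}:j\ge1\}$. Blumenthal's law makes this probability one.

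Consequently, for any $u_0,\eta>0$ there is a finite set $\mathcal U\subset(0,u_0)$ such that
$$\liminf_n\mathbb P\big(\sigma_n(\tau_u)<u\text{ for some }u\in\mathcal U\big)\ge1-\eta.\tag{3}$$
Here we used Step 1 and the portmanteau theorem for an open set.

*Step 3 (the test units that benefit).* Call a test unit *$u$-small* if $V\le v_n(\tau_u)$ and $Uw\le2a_nu$. Let $\pi_n(u)$ be the probability of this event. With uniform $U$,
$$\pi_n(u)=\mathbb E_P[\min(w,2a_nu);\,V\le v_n(\tau_u)],$$
so $n\pi_n(u)/a_n\to\tau_uh(2u)\ge\lambda u$.

With $U=1$, use $x\mathbf 1\{x\le2u\}\ge2\min(x,u)-\min(x,2u)$ to get
$$\liminf_n\frac{n\pi_n(u)}{a_n}\ge\lambda u\Big(2-\frac{h(2u)}{h(u)}\Big).$$
The bracket tends to $2-2^{1-\alpha}$, which is positive when $\alpha>0$.

In either case there are $c_0,u_0>0$, not depending on $\lambda$, such that $\liminf_n n\pi_n(u)/a_n\ge c_0\lambda u$ for all $u<u_0$. Take $\lambda=12/(c_0q)$, and take $\mathcal U$ from (3).

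*Step 4 (BH rejects).* For $u\in\mathcal U$ let $k_u=\lceil6ma_nu/(nq)\rceil$, which tends to infinity. The number of $u$-small units is binomial with mean at least $(2-o(1))k_u$. So, with probability tending to one, it is at least $k_u$ for every $u\in\mathcal U$. Also $W\ge n/2$ with probability tending to one.

Suppose these events hold and $\sigma_n(\tau_u)<u$ for some $u\in\mathcal U$. For a $u$-small unit, the numerator of (1) is at most $a_n\sigma_n(\tau_u)+Uw\le3a_nu$. Its p-value is therefore at most $6a_nu/n\le t_{k_u}$, and BH makes at least $k_u$ rejections. Since $\eta$ in (3) is arbitrary, the result follows. ∎

### A.2 Proof of Theorem 3

We verify (2) with $a_n=B_n$ and $\alpha=\beta$.

*Step 1 (coordinates).* Rotate so that $\mu=(s,0,\dots,0)$. Write $x=\beta\mu+\rho\omega$ with $\|\omega\|=1$, and put $z=s\rho(1-\omega_1)$. Then
$$V=-\rho,\qquad w=\exp\{s(\rho+\beta s)-s^2/2-z\}.$$
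Under the uniform law on the sphere, $\omega_1$ has density proportional to $(1-\omega_1^2)^{(d-3)/2}$. Changing variables, the $P$-density of $(\rho,z)$ is $g(\rho)k_\rho(z)$, where $C>0$ is a constant and
$$g(\rho)=C\rho^{(d-1)/2}e^{-(\rho+\beta s)^2/2},$$
$$k_\rho(z)=e^{\beta z}z^{(d-3)/2}\Big(1-\frac z{2s\rho}\Big)^{(d-3)/2}\mathbf 1\{0<z<2s\rho\}.$$

Let $k(z)=e^{\beta z}z^{(d-3)/2}$. Since $d\ge2$ and $\beta<1$, the function $e^{-z}k(z)$ is integrable on $(0,\infty)$. Moreover,
$$\int_0^\infty e^{-z}|k_\rho(z)-k(z)|\,dz\to0\qquad(\rho\to\infty).\tag{4}$$
Indeed, on $z\le s\rho$ we have $k_\rho\le\sqrt2\,k$, and dominated convergence applies. On $z>s\rho$, a beta integral bounds $\int e^{-z}k_\rho$ by $O(\rho^{(d-1)/2}e^{-(1-\beta)s\rho})$.

*Step 2 (cutoffs).* For large $n$, define $\rho_n=\rho_n(\tau)$ by $n\int_{\rho_n}^\infty g=\tau$, and put $v_n(\tau)=-\rho_n$. By l'Hôpital's rule, as $r\to\infty$,
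$$\int_r^\infty g(\rho)\,d\rho\sim\frac{g(r)}r\sim\int_r^\infty e^{s(\rho-r)}g(\rho)\,d\rho.$$
The first relation gives $(\rho_n+\beta s)^2=2\log n+O(\log\log n)$, so $\rho_n+\beta s=\sqrt{2\log n}+o(1)$.

Let $R_n$ have density $ng/\tau$ on $(\rho_n,\infty)$. The second relation gives $\mathbb E|e^{s(R_n-\rho_n)}-1|\to0$. Hence $A_n=\exp\{s(R_n+\beta s-\sqrt{2\log n})\}$ tends to $1$ in $L^1$.

*Step 3 (the limit).* The left side of (2) equals
$$\tau\,\mathbb E\int_0^\infty\min(A_ne^{-z},u)\,k_{R_n}(z)\,dz.$$
Replacing $A_n$ by $1$ changes the minimum by at most $|A_n-1|e^{-z}$. By (4) and $R_n\ge\rho_n\to\infty$, the display tends to $\tau h(u)$, where
$$h(u)=\int_0^\infty\min(e^{-z},u)\,k(z)\,dz.$$
So $\Pi$ is the image of $k(z)\,dz$ under $z\mapsto e^{-z}$. Its tail $\bar\Pi(u)=\int_0^{\log(1/u)}k$ tends to infinity as $u\downarrow0$.

Since $k(z-\log2)/k(z)\to2^{-\beta}$, l'Hôpital's rule gives $\bar\Pi(2u)/\bar\Pi(u)\to2^{-\beta}$. Since $h(u)=\int_0^u\bar\Pi$, a second application gives $h(2u)/h(u)\to2^{1-\beta}$. Proposition 2 now applies. ∎

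### A.3 Proof of Theorem 4

The weight is integrable, because $\int_0^1w\,dx_2\le\frac\pi2c\,x_1^{1-2\theta}$. Put
$$\epsilon_n=\max\{n^{-1/2},(mn^{\theta-1})^{-1/2}\},\qquad a_n=\epsilon_nn^\theta.$$
Then $\epsilon_n\to0$, $n\epsilon_n\to\infty$ and $ma_n/n\to\infty$. Define $v_n=v_n(\tau)$ by
$$n\sqrt{c/a_n}\;\frac{v_n^{2-\theta}}{2-\theta}=\tau,\tag{5}$$
so that $v_n=O(n^{-1/2})$.

Fix $x_1\le v_n$, and write $A=cx_1^{2-2\theta}$ and $\eta=a_nx_1^{2\theta}/c$. The substitution $x_2=y\sqrt{A/a_n}$ gives
$$\int_0^1\min(w,a_nu)\,dx_2=\sqrt{a_nA}\int_0^{\sqrt{a_n/A}}\min\Big(\frac1{\eta+y^2},u\Big)dy.$$
Uniformly in $x_1\le v_n$, we have $\eta=O(\epsilon_n)$ and $A/a_n=O(1/(n\epsilon_n))$. The last integral therefore tends uniformly to $\int_0^\infty\min(y^{-2},u)\,dy=2\sqrt u$.

Integrating over $x_1\le v_n$ and using (5) gives (2) with $h(u)=2\sqrt u$. This corresponds to $\Pi(dx)=\frac12x^{-3/2}dx$ and $\alpha=1/2$, so Proposition 2 applies to both kinds of p-value. ∎

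## Appendix B. Proofs for the threshold

**Proof of Lemma 1.** We recall Lim's argument. Let $R_j$ be the number of rejections when $p_j$ is set to zero. The standard leave-one-out identity writes the false discovery proportion as
$$\mathrm{FDP}=\sum_j\frac{\mathbf 1\{j\text{ null},\ p_j\le t_{R_j}\}}{R_j}.$$
Given $D$, unit $j$ is independent of $R_j$, and $\mathbb P(j\text{ null},\,p_j\le t\mid D)\le F_D(t)$. Each term therefore has conditional mean at most $(q/m)\max_kF_D(t_k)/t_k$. Sum over $j$ and use $\mathrm{FDP}\le1$. ∎

**Lemma 10 (Uniform relative error).** Let $b,t_0,\epsilon>0$. Outside an event of probability at most
$$\mathbb P\big(W+b\ge(1+\epsilon)n\big)+(1+1/\epsilon)^3\frac b{nt_0},$$
we have
$$\sup_{t\ge t_0}\frac{F_D(t)}t\le(1+\epsilon)^3+(1+\epsilon)\,nP(w>b)+Q(w>b).$$

*Proof.* We treat heavy and light test units separately.

*Heavy units.* Since $p^*\ge Uw/(W+w)$,
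$$\mathbb P(p^*\le t,\ w>b\mid D)\le\mathbb E_P[t(W+w);\,w>b]=t\{W\,P(w>b)+Q(w>b)\}.$$
When $W<(1+\epsilon)n$, this gives the last two terms of the bound.

*Light units.* For $0<\ell<Q(w\le b)$, choose $v$ and $y\in[0,1]$ such that $\chi(x)=\mathbf 1\{x<v\}+y\mathbf 1\{x=v\}$ satisfies $\mathbb E_Q[\chi(V);\,w\le b]=\ell$. Put
$$T(\ell)=\sum_{i\le n}w_i\mathbf 1\{w_i\le b\}\chi(V_i).$$
It has mean $n\ell$ and variance at most $nb\ell$.

A test unit with $V>v$, or with $V=v$ and $U\ge y$, has numerator at least $T(\ell)$ in (1). The other light units have total probability $\ell$. So
$$T(\ell)>t(W+b)\quad\Longrightarrow\quad\mathbb P(p^*\le t,\ w\le b\mid D)\le\ell.\tag{6}$$

Let $\ell_j=t_0(1+\epsilon)^j$ for $j\ge0$. By Chebyshev's inequality, the probability that $T(\ell_j)<n\ell_j/(1+\epsilon)$ for some $\ell_j<Q(w\le b)$ is at most
$$\sum_{j\ge0}(1+1/\epsilon)^2\frac b{n\ell_j}=(1+1/\epsilon)^3\frac b{nt_0}.$$
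Exclude this event, and assume $W+b<(1+\epsilon)n$. Given $t\ge t_0$, choose $j$ with $(1+\epsilon)^2t\le\ell_j\le(1+\epsilon)^3t$. The light units then contribute at most $\ell_j$ to $F_D(t)$. This follows from (6) if $\ell_j<Q(w\le b)$, and is trivial otherwise. ∎

**Proof of Theorem 6.** By hypothesis there are $b_n>0$ with $mb_n/n\to0$ and $\mathbb P(\hat B_n>b_n)\to0$. The latter is equivalent to $nP(w>b_n)\to0$. Since the law of $w$ is fixed and integrable, $Q(w>b_n)\to0$ and $W/n\to1$ in probability.

Lemma 10, with $b=b_n$, $t_0=q/m$ and arbitrary $\epsilon$, gives $\max_kF_D(t_k)/t_k\le1+o_{\mathbb P}(1)$. Its bounds depend on the model only through the law of $w$. Lemma 1 finishes the proof. ∎

**Proof of Corollary 7.** (i) The maximum of $n$ standard normal variables is $\sqrt{2\log n}+o_{\mathbb P}(1)$. So $\hat B_n/B_n\to1$ in probability in the model of Theorem 3. In the model of Theorem 4, $w(x)\le c\|x\|^{-2\theta}$, so $\hat B_n=O_{\mathbb P}(n^\theta)$. All the claims now follow from Theorems 3, 4 and 6.

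(ii) If $\mathbb E_Pw^r<\infty$, then $nP(w>\epsilon n^{1/r})\to0$ for every $\epsilon>0$. So $\hat B_n=o_{\mathbb P}(n^{1/r})$, and Theorem 6 applies. For the converse, use Theorem 4 with $\max(0,1/r-\varepsilon)<\theta<1/r$. Then $\|x\|^{-2\theta r}$ is integrable on the square, so $\mathbb E_Pw^r<\infty$. ∎

## Appendix C. Proofs for bounded weight ratios

**Notation.** In this appendix $w$ has its $P$-law unless $Q$ is indicated. Put
$$\nu_k=\mathbb Ew^k,\qquad\delta=q/\gamma,\qquad H(u)=\mathbb E\min(w,u^+).$$
Thus $\nu_1=1$, and $H(u)=1$ for $u\ge b$. Let $0=S_0<S_1<\cdots$ be partial sums of i.i.d. weights, and let $e_0,e_1,\dots$ be independent standard exponentials. For $x\ge0$ define
$$G_x(z)=\sum_{i\ge0}e_i\,H(z-x-S_i).$$
With $N$ an independent unit-rate Poisson process, and $G\ge0$ non-decreasing, put
$$\Psi(G)=\mathbb P\big(N(\gamma G(k\delta))<k\text{ for all }k\ge1\ \big|\ G\big),\qquad\psi(x)=\mathbb E\Psi(G_x).$$
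The constraint at $k=1$ forbids any point of $N$ up to $\gamma G(\delta)$. Hence
$$\Psi(y+G)=e^{-\gamma y}\Psi(G)\qquad(y\ge0).\tag{7}$$

### C.1 Proof of Theorem 8

*Step 1 (the limit is $1-\psi(0)$).* We may take the score to be uniform on $(0,1)$. Under $Q$ it is still uniform and independent of the weight.

Listed in score order, the calibration weights are i.i.d. and independent of the $n+1$ spacings of the scores. Represent their partial sums by $S_0,\dots,S_n$ and the spacings by $e_i/(e_0+\dots+e_n)$. Then (1) gives
$$F_D(t)=\sum_{i=0}^n\frac{e_i}{e_0+\dots+e_n}\,\mathbb E_w\min\big(w,\{t(S_n+w)-S_i\}^+\big),$$
where $\mathbb E_w$ integrates over $w$ alone. By the strong law and $S_i\ge ia$, we get $mF_D(t_k)\to\gamma G_0(k\delta)$ almost surely for each $k$.

Given $D$, the numbers of p-values between successive thresholds are multinomial. So, for fixed $K$, the counts at or below $t_1,\dots,t_K$ converge jointly in law to $(N(\gamma G_0(k\delta)))_{k\le K}$.

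For $k\ge K$, apply Lemma 10 with $t_0=t_K$, the weight bound $b$, and $\epsilon$ such that $q'=q(1+\epsilon)^3<1$. Outside an event of probability $O(1/K)+o(1)$, we have $mF_D(t_k)\le q'k$ for all $k\ge K$. A Chernoff bound then shows that the count at $t_k$ reaches $k$ with conditional probability at most $e^{-ck}$, for some $c=c(q')>0$.

Letting $n\to\infty$ and then $K\to\infty$ gives $\mathrm{FDR}\to\Phi(\gamma)=1-\psi(0)$.

In the remaining steps, $\gamma\le1$ is small enough that $\delta>b$.

*Step 2 (the stationary version is exact).* Let $(S_i^*)_{i\in\mathbb Z}$ be the stationary renewal process with gaps distributed as $w$ (see Asmussen, 2003). It has unit intensity. Let $-A$ be its last point in $(-\infty,0]$, and $\xi$ its first point in $(0,\infty)$. Then $(A,\xi)$ has joint density $f_w(u+x)$ at $u,x>0$, where $f_w$ is the density of $w$. The remaining gaps are i.i.d. and independent of $(A,\xi)$.

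Attach independent standard exponential marks $e_i^*$, and define
$$G^*(z)=\sum_ie_i^*\{H(z-S_i^*)-H(-S_i^*)\},\qquad Y=\sum_{S_i^*\le0}e_i^*\,r(-S_i^*),$$
where $r(u)=1-H(u)=\mathbb E(w-u)^+$ for $u\ge0$.

The process $G^*$ has stationary increments. For $z\ge b$ it equals $Y+G_\xi(z)$, where the gaps and marks defining $G_\xi$ are independent of $(\xi,Y)$. In particular, $G^*(z)/z\to1$ almost surely.

We now use the stationary ballot argument (Takács, 1967; Kallenberg, 1999). The sequence $Z_k=k-N(\gamma G^*(k\delta))$ has stationary integer increments that are at most $1$. Also $Z_0=0$ and $Z_k/k\to1-q$ almost surely. With $J_k=\min_{j\ge k}Z_j$,
$$J_{k+1}-J_k=\mathbf 1\{Z_j>Z_k\text{ for all }j>k\}.$$
Each of these indicators has mean $\mathbb E\Psi(G^*)$. Their average over $0\le k<K$ is $(J_K-J_0)/K$, which tends to $1-q$. Bounded convergence and (7) give
$$1-q=\mathbb E\Psi(G^*)=\mathbb E\big[e^{-\gamma Y}\psi(\xi)\big].\tag{8}$$

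*Step 3 (dependence on the starting point).* If $0\le x\le\delta-b$, the first term of $G_x(k\delta)$ equals $e_0$ for every $k\ge1$. By (7),
$$\psi(x)=\frac{\mathbb E\psi(x+w)}{1+\gamma}.$$
Let $\zeta>0$ solve $\mathbb Ee^{\zeta w}=1+\gamma$. Jensen's inequality gives $\zeta\le\gamma$. Put $f(x)=e^{-\zeta x}\psi(x)\in[0,1]$. Then
$$f(x)=\tilde{\mathbb E}f(x+w)\qquad(0\le x\le\delta-b),\tag{9}$$
where under $\tilde{\mathbb E}$ the weight has density $e^{\zeta u}f_w(u)/(1+\gamma)\ge f_w(u)/2$. We show by a Doeblin contraction that $f$ is nearly constant on $[0,b]$.

The self-convolution of $\min(f_w,1)$ is continuous and not identically zero. So $f_w*f_w$ is bounded below by a positive constant on some interval. Taking further convolutions, there is $L$ such that $f_w^{*L}$ is bounded below by a positive constant on an interval of length $2b$. It follows that two tilted walks started at most $b$ apart have $L$-step laws with common mass at least $\kappa$. Here $L$ and $\kappa>0$ do not depend on $\gamma$.

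Let $\Omega(y)$ be the oscillation of $f$ on $[y,y+b]$. If $y\le\delta-b$, stop the tilted walk when it first reaches or passes $y$. By (9), every value of $f$ on $[0,y)$ is then an average of values on $[y,y+b]$. So $\Omega(y)$ is also the oscillation on $[0,y+b]$.

Iterating (9) $L$ times now gives
$$\Omega(y)\le(1-\kappa)\,\Omega(y+Lb)\qquad\text{whenever }y+Lb\le\delta-b.$$
Hence $\Omega(0)=O(e^{-c'/\gamma})$ for some $c'>0$. Since $\xi\in[0,b]$, equation (8) becomes
$$1-q=\psi(0)\,\mathbb Ee^{\zeta\xi-\gamma Y}+O(e^{-c'/\gamma}).\tag{10}$$

*Step 4 (moments).* The density of $(A,\xi)$ gives $\mathbb E\xi=\nu_2/2$ and $\mathbb E\xi^2=\nu_3/3$. Unit intensity gives $\mathbb EY=\int_0^\infty r=\nu_2/2$.

Put $R(u)=\mathbb E\sum_{i\ge0}r(u+S_i)$. Since $\mathbb E[Y\mid A,\xi]=R(A)$ and $\int_0^\infty xf_w(u+x)\,dx=r(u)$,
$$\mathbb E[\xi Y]=\int_0^\infty r(u)R(u)\,du.$$

List the non-positive points as $-A_0>-A_1>\cdots$. A standard exponential has second moment $2$, and the gaps beyond $A_i$ are independent of $A_i$. Therefore
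$$\mathbb EY^2=2\,\mathbb E\sum_{i\le j}r(A_i)r(A_j)=2\,\mathbb E\sum_ir(A_i)R(A_i)=2\int_0^\infty r(u)R(u)\,du.$$
So $\mathbb EY^2=2\,\mathbb E[\xi Y]$, and $\mathbb E(\xi-Y)^2=\nu_3/3$.

The definition of $\zeta$ gives $\zeta=\gamma-\nu_2\gamma^2/2+O(\gamma^3)$. The exponent in (10) is at most $b$. Also $Y$ has all moments, because it has at most $b/a+1$ nonzero terms. Taylor's theorem therefore gives
$$\mathbb Ee^{\zeta\xi-\gamma Y}=1+(\zeta-\gamma)\frac{\nu_2}2+\frac{\gamma^2\nu_3}6+O(\gamma^3)=1+\frac{2\nu_3-3\nu_2^2}{12}\gamma^2+O(\gamma^3).$$
Substituting in (10),
$$\Phi(\gamma)=1-\psi(0)=q+\frac{1-q}{12}(2\nu_3-3\nu_2^2)\gamma^2+O(\gamma^3).$$
Finally, $\nu_2=\mathbb E_Qw$ and $\nu_3=\mathbb E_Qw^2$, so $2\nu_3-3\nu_2^2=2\operatorname{Var}_Qw-(\mathbb E_Qw)^2$. ∎

### C.2 Verification of Example 9

The coefficient is positive exactly when $\mathbb E_Qw^2/(\mathbb E_Qw)^2>3/2$. From $(w-a)(b-w)\ge0$ we get the classical bound
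$$\frac{\mathbb E_Qw^2}{(\mathbb E_Qw)^2}\le\max_{x>0}\frac{(a+b)x-ab}{x^2}=\frac{(a+b)^2}{4ab}\le\frac{(B+1)^2}{4B}.$$
The ratio on the left is unchanged by rescaling $w$. It equals $(B+1)^2/(4B)$ for the law with masses $B/(B+1)$ at $1$ and $1/(B+1)$ at $B$. Laws with a density on $[1,B]$ come arbitrarily close to this value. Each such law is the $Q$-law of a rescaled weight: take $P(dx)\propto Q(dx)/x$ and $w\propto x$. For $B\ge1$, we have $(B+1)^2/(4B)>3/2$ exactly when $B>2+\sqrt3$.

In the concrete case, $w\propto X_1$, $\mathbb E_QX_1=\frac{10}9\log10$ and $\mathbb E_QX_1^2=10$. The ratio is $81/(10\log^210)$, which exceeds $3/2$ because $\log^210<5.4$. ∎
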